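\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\kb}{k_\text{B}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\Av}[1]{\big\langle #1 \big\rangle}
\newcommand{\nn}{\nonumber\\}

\begin{document}

\title{Markovian relaxation, Fisher information and the saturated Cram\'er-Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ito and Dechant showed that the temporal Fisher information limits how fast averages can change and that, for Markov dynamics, its time derivative is the sum of a driving term and a non-positive relaxation term.
We give a short proof of the second result by deducing it from the equality case of the first.
The observable that saturates the speed limit at one instant provides a lower bound on the Fisher information at nearby times.
The bound touches the Fisher information at that instant, so the two have the same slope, and the slope of the bound is found in one line.
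This yields the exact decomposition, and hence monotonic decay in the absence of driving, for diffusion, jump and mixed processes at once.
As in the original work, the distribution is assumed smooth and positive, and such that averages may be differentiated under the integral sign and boundary terms vanish.
\end{abstract}

\maketitle

\section{Introduction}

The Fisher information quantifies how sensitively a probability distribution responds to a parameter.
It bounds the precision of estimators through the Cram\'er-Rao inequality \cite{Rao45,Cra46}, and it defines a length for thermodynamic transformations \cite{Cro07,Ito18}.
When the parameter is time, its square root is a speed.

Ito and Dechant \cite{Ito20} established two main results about this speed.
The first is a speed limit: no average, measured in units of its standard deviation, changes faster.
This follows from one application of the Cauchy-Schwarz inequality.
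The second, which is our subject, is that the speed cannot increase under time-independent Markov dynamics.
In its full form, it is an exact expression for the time derivative of the Fisher information, which remains valid under driving.

The proof of this expression in Appendix~C of Ref.~\cite{Ito20} differentiates the quotient $(\partial_t P)^2/P$, eliminates $\partial_t^2 P$ using the equation of motion and regroups the result.
This is done once for the Fokker-Planck equation and once for the master equation.
Direct calculations of the same kind are used for other parameters in Ref.~\cite{Abi22} and, recently, in Ref.~\cite{Oda26}; a quantum counterpart is found in Ref.~\cite{Lu10}.
A different route starts from the theorem that stochastic maps contract the Fisher information \cite{Zam98} and uses that a time-independent generator commutes with its propagator (see Ref.~\cite{Sty19} for the quantum version).
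Granted that theorem, monotonicity follows at once, but the inequality gives neither the rate of decay nor the driving term.
Exact dissipation rates of convex entropies have also been obtained from backward martingales and Girsanov theory \cite{Fon11}.

In this work, we show that the full second result follows from the equality case of the first.
We write the speed limit as the non-negativity of a square, choose the observable for which the square vanishes at a given instant, and use that a differentiable function has zero slope at a minimum.
We work with smooth, positive distributions and with the same kind of integrability assumptions as Ref.~\cite{Ito20}; these are listed in Section~\ref{sec-mono}.

The ingredients are known.
The quadratic variational formula for the Fisher information is standard and is used, for example, in quantum metrology \cite{Mac13}.
Differentiating a maximum while holding the maximizer fixed is the envelope argument \cite{Mil02}, which has also been applied to identities of de Bruijn type \cite{Wan26}.
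The quadratic form $\Gamma$ below is the carr\'e du champ of Markov semigroup theory \cite{Bak14}.
Our contribution is to combine them into a proof of the theorem of Ito and Dechant, which to our knowledge has not been done before.
No result from these references is needed in the derivation.

\section{Speed limit and optimal observable} \label{sec-speed}

We consider a system with state $z$ and a smooth probability density $P(z,t)>0$, where $t$ ranges over an open interval.
Averages are written $\av{g}_t=\int dz\, gP$, with the integral including a sum over any discrete variables.
The score and the Fisher information are
\begin{align}
s_t(z)=\partial_t\ln P(z,t), \qquad I(t)=\av{s_t^2}_t ,
\end{align}
and we take $I(t)$ to be finite.
In the notation of Ref.~\cite{Ito20}, $s_t=-\dot\Phi$.
Since $\partial_tP=s_tP$, differentiating an average under the integral sign gives
\begin{align}
d_t\av{g}_t=\av{\partial_t g}_t+\av{s_t\, g}_t . \label{rule-score}
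\end{align}

Let $r(z)$ be a time-independent, square-integrable observable to which Eq.~\eqref{rule-score} applies, and set
\begin{align}
F_t[r]=2\,d_t\av{r}_t-\av{r^2}_t .
\end{align}
Because $d_t\av{r}_t=\av{s_t r}_t$, we have
\begin{align}
I(t)-F_t[r]=\Av{(s_t-r)^2}_t\geq 0 . \label{square}
\end{align}
Every such observable thus gives a lower bound on $I(t)$, and the bound is attained by $r=s_t$.

Equation~\eqref{square} is a form of the Cram\'er-Rao bound.
At a given time, replace a non-constant $r$ by $\lambda(r-c)$ with the numbers $c=\av{r}_t$ and $\lambda=d_t\av{r}_t/\av{\Delta r^2}_t$, where $\av{\Delta r^2}_t$ is the variance.
This gives the speed limit
\begin{align}
\frac{\big(d_t\av{r}_t\big)^2}{\av{\Delta r^2}_t}\leq I(t), \label{speed}
\end{align}
with equality exactly when $s_t=\lambda(r-c)$.
No Markov property has been used so far.

\section{Monotonicity of the Fisher information} \label{sec-mono}

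We now let the dynamics be Markovian, with backward generator
\begin{align}
L_t r(z)=\lim_{h\downarrow0}\frac{\mathbb{E}\big[r(z_{t+h})\,\big\vert\,z_t=z\big]-r(z)}{h} . \label{generator}
\end{align}
The equation of motion for the average of a time-independent observable is
\begin{align}
d_t\av{r}_t=\av{L_t r}_t . \label{rule-gen}
\end{align}
The processes treated in Ref.~\cite{Ito20} have $z=(\bm{x},k)$, with continuous coordinates $\bm{x}$ and a label $k$ taking finitely many values, and
\begin{align}
L_t r&=a_i\,\partial_{x_i}r+B_{ij}\,\partial_{x_i}\partial_{x_j}r \nn
&\quad+\sum_l W^{lk}\big(r(\bm{x},l)-r(\bm{x},k)\big). \label{mixed}
\end{align}
Here $i$ and $j$ are summed over, $\bm{B}$ is symmetric and positive semidefinite, and $W^{lk}\geq0$ is the rate of jumps from $k$ to $l$.
All coefficients may depend smoothly on the state and on time.
Omitting $k$ gives a Fokker-Planck dynamics, and omitting $\bm{x}$ a jump process.

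We use two regularity assumptions.
\begin{enumerate}
\item[(R1)] $I(t)$ is differentiable.
\item[(R2)] For each fixed $\tau$, with $r=s_\tau$ and $t$ near $\tau$, Eq.~\eqref{rule-score} holds for $r$ and $L_tr$, and Eq.~\eqref{rule-gen} holds for $r$ and $r^2$, all terms being defined and finite.
\end{enumerate}
For the generator \eqref{mixed}, these amount to differentiating under the integral sign and integrating by parts without boundary terms.
They are automatic for finitely many states and for periodic coordinates.
They also hold for non-degenerate Gaussian solutions of linear Langevin equations, where all the averaged functions are polynomials.
Reference~\cite{Ito20} applies the same two operations to slightly different integrands, and Appendix~\ref{app-local} shows that the argument also works with exactly that choice.

The theorem of Ito and Dechant is the following statement.
\emph{For Markov dynamics satisfying (R1) and (R2),}
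\begin{align}
d_tI(t)=\underbrace{2\Av{\dot L_t s_t}_t}_{d_tI_\text{drv}}\ \underbrace{-\,\Av{\Gamma_t(s_t)}_t}_{d_tI_\text{rel}} , \label{main}
\end{align}
\emph{where $\dot L_t$ is the time derivative of the generator and}
\begin{align}
\Gamma_t(r)\equiv L_t(r^2)-2rL_tr\geq0 . \label{gamma}
\end{align}
\emph{In particular, $I(t)$ is non-increasing if the generator does not depend on time.}
Neither detailed balance nor a steady state is required.

To prove this, we fix a time $\tau$ and take $r=s_\tau$ as a time-independent observable.
By Eq.~\eqref{square}, the function $I(t)-F_t[r]$ is non-negative and vanishes at $t=\tau$.
Its derivative at $\tau$ is therefore zero.
By Eq.~\eqref{rule-gen}, $F_t[r]=2\av{L_tr}_t-\av{r^2}_t$.
We differentiate the first average using Eq.~\eqref{rule-score} and the second using Eq.~\eqref{rule-gen}, and obtain at $t=\tau$
\begin{align}
d_tI=2\av{\dot L_\tau r}_\tau+2\av{s_\tau L_\tau r}_\tau-\av{L_\tau(r^2)}_\tau . \label{slope}
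\end{align}
Since $r=s_\tau$, this is Eq.~\eqref{main}.

For the sign, note that $L_t$ is linear and annihilates constants, so that
\begin{align}
\Gamma_t(r)(z)=\big[L_t(r-c)^2\big](z)\quad\text{with}\quad c=r(z). \label{gamma-square}
\end{align}
The function $(r-c)^2$ is non-negative and vanishes at $z$, so Eq.~\eqref{generator} gives $\Gamma_t(r)(z)\geq0$.
This completes the proof.

The explicit form of the relaxation term can be read off from Eq.~\eqref{gamma-square}.
At the point $z$, the function $(r-c)^2$ has zero gradient and second derivatives $2(\partial_{x_i}r)(\partial_{x_j}r)$.
For the generator \eqref{mixed}, therefore,
\begin{align}
d_tI_\text{rel}&=-2\Av{\bm\nabla s_t^T\bm{B}\,\bm\nabla s_t}_t\nn
&\quad-\Big\langle\sum_lW^{lk}\big(s_t(\bm{x},l)-s_t(\bm{x},k)\big)^2\Big\rangle_t . \label{explicit}
\end{align}
The two lines are the Fokker-Planck and jump expressions of Ref.~\cite{Ito20}.
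The operator $\dot L_t$ in the driving term is Eq.~\eqref{mixed} with $\bm{a}$, $\bm{B}$ and $W^{lk}$ replaced by their time derivatives.
For overdamped Langevin dynamics with force $\bm{f}$, constant mobility matrix $\bm\mu$ and constant temperature $T$, we have $\bm{a}=\bm\mu\bm{f}$ and $\bm{B}=\kb T\bm\mu$, and hence
\begin{align}
d_tI&=2\Av{\dot{\bm{f}}^T\bm\mu\bm\nabla s_t}_t-2\kb T\Av{\bm\nabla s_t^T\bm\mu\bm\nabla s_t}_t\nn
&\leq\frac{1}{2\kb T}\Av{\dot{\bm{f}}^T\bm\mu\dot{\bm{f}}}_t .
\end{align}
The inequality holds because the integrand is largest for $\bm\nabla s_t=\dot{\bm{f}}/(2\kb T)$.
These are Eqs.~(13), (14) and (21) of Ref.~\cite{Ito20}.

\section{Hidden degrees of freedom} \label{sec-hidden}

Ito and Dechant proposed to detect hidden variables through an increase of the observed Fisher information.
The proof above also identifies the term responsible for such an increase.

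Let $V$ be a fixed linear space of accessible observables.
Suppose that the score has an orthogonal projection $u_t\in V$, so that $\av{s_tr}_t=\av{u_tr}_t$ for all square-integrable $r\in V$, and define $I_V(t)=\av{u_t^2}_t$.
For such $r$, Eq.~\eqref{square} holds with $I_V$ and $u_t$ in place of $I$ and $s_t$.
We assume (R1) for $I_V$ and (R2) for $r=u_\tau$.
Then $d_tI_V$ is the right-hand side of Eq.~\eqref{slope} with $r=u_\tau$, that is,
\begin{align}
d_tI_V&=2\Av{\dot L_tu_t}_t-\Av{\Gamma_t(u_t)}_t\nn
&\quad+2\Av{(s_t-u_t)L_tu_t}_t . \label{hidden}
\end{align}

If $z=(\bm{y},\bm\psi)$ and $V$ consists of the functions of the observed variables $\bm{y}$, then $u_t=\partial_t\ln P_y$ and $I_V$ is the Fisher information of the marginal density $P_y$.
Without driving, only the last term in Eq.~\eqref{hidden} can be positive.
Since $s_t-u_t=\partial_t\ln P_{\psi|y}$ has zero mean at fixed $\bm{y}$, an increase requires both that the conditional distribution of $\bm\psi$ changes in time and that $L_tu_t$ depends on $\bm\psi$.

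\section{Example: Brownian motion}

For a freely diffusing particle started at the origin, $L=D\partial_x^2$ and $P$ is Gaussian with variance $2Dt$.
The score and the Fisher information are
\begin{align}
s_t(x)=\frac{1}{2t}\Big(\frac{x^2}{2Dt}-1\Big),\qquad I(t)=\frac{1}{2t^2}.
\end{align}
With $q=t/\tau$, the lower bound provided by $s_\tau$ and its distance from $I(t)$ are
\begin{subequations}
\begin{align}
F_t[s_\tau]&=\frac{3+2q-3q^2}{4\tau^2},\\
I(t)-F_t[s_\tau]&=\frac{(q-1)^2(3q^2+4q+2)}{4t^2}.
\end{align}
\end{subequations}
The bound is a parabola that touches $I(t)$ from below at $t=\tau$.
Their common slope is $-1/\tau^3$, which equals $-2D\av{(\partial_xs_\tau)^2}_\tau$ as required by Eq.~\eqref{explicit}.

\section{Discussion}

Both main results of Ref.~\cite{Ito20} come from the single square in Eq.~\eqref{square}.
Its non-negativity is the speed limit, and its stationarity where it vanishes is the decomposition \eqref{main}.
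The usual proof of the speed limit is already one line, so the simplification lies in the second result.

Holding the observable fixed replaces $I(t)$, which is nonlinear in the distribution, by $F_t[r]$, which is an ordinary average.
Consequently, we never differentiate a quotient or the score, and $\partial_t^2P$ does not appear.
There are no terms to cancel, since Eq.~\eqref{slope} is already the result.
The type of process enters only when $\Gamma_t$ is written out, so diffusions and jumps need no separate proofs.
Compared with the data-processing argument, the proof needs neither a contraction theorem nor the finite-time propagator, and it gives the exact rate for driven systems as well.

The two appendices concern only the choice of regularity assumptions and are not used in the proof above.

\appendix

\section{Regularity assumptions at a single time} \label{app-local}

Assumption (R2) involves the score at time $\tau$ and the density at nearby times.
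Writing $\partial_tP=\mathcal{G}P$, with $\mathcal{G}$ the formal adjoint of Eq.~\eqref{mixed}, the calculation in Ref.~\cite{Ito20} instead uses, at the time $\tau$ alone,
\begin{align}
d_tI&=\int dz\,\partial_t(s^2P), & \int dz\,s\,\dot{\mathcal{G}}P&=\av{\dot Ls},\nn
\int dz\,s\,\mathcal{G}\partial_tP&=\av{sLs}, & \int dz\,s^2\mathcal{G}P&=\av{L(s^2)} . \label{equal-time}
\end{align}
To work with these assumptions, we apply the argument before integrating.
For each $z$ and $r=s_\tau$, the function
\begin{align}
(s_t-r)^2P=s_t^2P-\big(2r\,\mathcal{G}P-r^2P\big)
\end{align}
has a minimum at $t=\tau$.
At that time, therefore,
\begin{align}
\partial_t(s_t^2P)=2r\,\dot{\mathcal{G}}P+2r\,\mathcal{G}\partial_tP-r^2\mathcal{G}P .
\end{align}
This is the integrand that Ref.~\cite{Ito20} reaches by the quotient rule.
By Eq.~\eqref{equal-time}, its integral is Eq.~\eqref{slope}, term by term.

\section{Relaxation without assumptions on boundary terms} \label{app-cutoff}

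For undriven dynamics, (R1) and (R2) can be replaced by a growth condition.
Let the generator \eqref{mixed} be time-independent, with $\bm{x}\in\mathbb{R}^M$, $|\bm{a}|\leq C(1+|\bm{x}|)$ and $\Vert\bm{B}\Vert\leq C(1+|\bm{x}|^2)$.
Let $P$ be a smooth, positive probability density solving $\partial_tP=\mathcal{G}P$ on an open interval containing $[t_1,t_2]$, with $\int_{t_1}^{t_2}dt\,I(t)<\infty$.
We show that
\begin{align}
I(t_2)+\int_{t_1}^{t_2}dt\,\Av{\Gamma(s_t)}_t=I(t_1). \label{integrated}
\end{align}

For a smooth weight $w(\bm{x})\geq0$ of compact support, Eq.~\eqref{square} becomes
\begin{align}
\av{ws_t^2}_t-\Av{2L(wr)-wr^2}_t=\Av{w(s_t-r)^2}_t .
\end{align}
All integrands are smooth and compactly supported, so Eqs.~\eqref{rule-score} and \eqref{rule-gen} apply to them.
Taking $r=s_\tau$ as before gives
\begin{align}
d_t\av{ws_t^2}_t&=\Av{2s_tL(ws_t)-L(ws_t^2)}_t\nn
&=-\Av{w\,\Gamma(s_t)}_t+\Av{s_t^2Lw}_t . \label{weighted}
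\end{align}
The second line follows by expanding the square in $[L(w(r-c)^2)](z)=w\,\Gamma(r)(z)$, with $c=r(z)$.
This identity is read off from Eq.~\eqref{mixed} in the same way as Eq.~\eqref{explicit}, since $w$ does not depend on $k$.

Now choose $w$ radial and non-increasing in $|\bm{x}|$, equal to $1$ for $|\bm{x}|\leq1$ and to $0$ for $|\bm{x}|\geq2$, and set $w_n(\bm{x})=w(\bm{x}/n)$.
Then $w_n$ increases to $1$.
Moreover, $Lw_n$ vanishes for $|\bm{x}|<n$ and, by the growth condition, is bounded uniformly in $n\geq1$.
We integrate Eq.~\eqref{weighted} with weight $w_n$ over $[t_1,t_2]$ and let $n\to\infty$.
The term containing $Lw_n$ tends to zero by dominated convergence, because $I$ is integrable.
The other terms converge by monotone convergence, which proves Eq.~\eqref{integrated}.

\end{document}
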